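\documentclass[a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Smoothness at the Origin in Place of Analyticity in an Order-Statistic
Characterization of the Exponential Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identity $X_{(k-j;n)}+\sum_{u=1}^{j}X_{0u}/(n-k+u)\overset{d}{=}X_{(k;n)}$ is known to
characterize the exponential distribution among lifetime distributions with an entire density $f$
such that $f(0)>0$, provided the indices satisfy a non-resonance condition. Keeping these last two
conditions, we replace analyticity by infinite differentiability at the origin. For $j=1$ and
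$k<n$ the result is sharp in two respects: no finite order of smoothness is sufficient, and in
every resonant case there is a non-exponential solution with an entire density. The main tool is a
unique continuation lemma for differential inequalities with rescaled arguments.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many characterizations of the exponential distribution are converses to the representation of
\citet{renyi}, according to which an exponential sample satisfies
\begin{equation}\label{renyi}
X_{(k;n)}\overset{d}{=}\sum_{i=n-k+1}^{n}\frac{X_i}{i},\qquad 1\le k\le n.
\end{equation}
The converse is true if \eqref{renyi} is assumed for every $k$ \citep{ar}, or for two consecutive
values of $k$, but it can fail for a single value \citep{huang}. One is therefore led to ask how
much regularity makes a single identity sufficient.

The usual answer is analyticity. \citet{av} introduced the method of computing the Maclaurin
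coefficients of the density one after another, and \citet{yc} and \citet{mo} applied it to samples
of arbitrary size. Let $\mathcal F$ be the class of distribution functions with $F(0)=0$ whose
density $f$ satisfies $f(0)>0$ and is the sum of its Maclaurin series for all $x>0$. Such a density
is the restriction of an entire function.

The work closest to ours is \citet{admo}. It concerns the identity
\begin{equation}\label{main}
X_{(k-j;n)}+\sum_{u=1}^{j}\frac{X_{0u}}{n-k+u}\overset{d}{=}X_{(k;n)},
\end{equation}
where $X_1,\dots,X_n,X_{01},\dots,X_{0j}$ are independent with distribution function $F$, and the
order statistics are those of $X_1,\dots,X_n$. For $1\le j<k\le n$ put
\[
\Delta(z)=\sum_{u=1}^{j}(n-k+u)^z-\sum_{b=k-j}^{k-1}\binom{z+b}{b},
\]
and call the triple $(j,k,n)$ \emph{resonant} if $\Delta(r)=0$ for some positive integer $r$.
The theorem of \citet{admo} says that for $k<(n+j)/2$ every solution $F\in\mathcal F$ of
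\eqref{main} is exponential. Their Remark~1 extends this to all non-resonant triples; their
constant $C_1$ equals $\Delta(r+1)/(n-k)!$. Resonance never occurs for $k<(n+j)/2$, and it is rare
in general (Lemma~\ref{zeros}).

The class $\mathcal F$ is narrow. It does not contain the uniform, Lomax or half-Cauchy
distributions, nor any distribution whose hazard rate has a jump. In the proofs mentioned above,
analyticity is what allows one to recover $F$ from its derivatives at zero. We show that
\eqref{main} itself allows this.

Let $\mathcal S$ be the class of distribution functions $F$ such that $F(0)=0$, for every $N$ the
function $F$ is of class $C^N$ on some interval $[0,\varepsilon_N]$, and $f=F'$ satisfies $f(0)>0$.
Away from the origin nothing is required of $F$, not even continuity. Our main result is the
following.

\begin{theorem}\label{thm1}
Let $1\le j<k\le n$, and let $F\in\mathcal S$ satisfy \eqref{main}.
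\begin{enumerate}
\item[(i)] If $(j,k,n)$ is not resonant, in particular if $k<(n+j)/2$, then $F$ is exponential.
\item[(ii)] If $(j,k,n)$ is resonant, then $\Delta$ has exactly one positive zero $r$, and $F$ is
determined among the solutions in $\mathcal S$ by $f(0)$ and $f^{(r)}(0)$. It is exponential if and
only if $f^{(r)}(0)=(-1)^rf(0)^{r+1}$.
\end{enumerate}
\end{theorem}

For consecutive order statistics with $k<n$, infinite smoothness and non-resonance are both needed
in part (i).

\begin{theorem}\label{thm2}
Let $j=1$ and $2\le k<n$.
\begin{enumerate}
\item[(i)] For every $N$, identity \eqref{main} has a non-exponential solution on $[0,\infty)$ whose
density is positive on $[0,\infty)$, real analytic on $(0,\infty)$ and of class $C^N$ on $[0,\infty)$.
\item[(ii)] The triple $(1,k,n)$ is resonant if and only if
\begin{equation}\label{exceptions}
n=2k-1\qquad\text{or}\qquad k(k+1)=2(n-k+1)^2 .
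\end{equation}
In each of these cases \eqref{main} has a non-exponential solution in $\mathcal F$.
\end{enumerate}
\end{theorem}

The first pairs $(k,n)$ of the two kinds in \eqref{exceptions} are $(2,3)$ and $(8,13)$.
The case $j=1$ of \eqref{main} is stated to be a characterization in $\mathcal F$ for all
$1<k\le n$ in \citet{mo} (Theorem~3.5 of the arXiv version, where the proof is omitted).
By Theorems \ref{thm1} and \ref{thm2}, the pairs \eqref{exceptions} are exactly the ones that have to
be excluded from that statement. We do not prove an analogue of Theorem~\ref{thm2} for $j\ge2$.

Sections \ref{sec:one} and \ref{sec:two} contain the proofs of the two theorems.
Section~\ref{sec:end} describes the consequences for testing exponentiality and the questions left open.

\section{Proof of Theorem \ref{thm1}}\label{sec:one}

We compare two solutions of \eqref{main}. Subsection~\ref{sub:pre} collects standard tools.
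In Subsection~\ref{sub:aux} we derive a differential inequality for the difference of two solutions,
and show that a solution of this inequality which vanishes to infinite order at the origin vanishes
near it. The proof is completed in Subsection~\ref{sub:main}.

\subsection{Preliminaries}\label{sub:pre}

Throughout, $C$ denotes a constant that may change from line to line, and
\[
a=k-j,\qquad d=k-1,\qquad c_u=n-k+u,\qquad c=c_j=n-a .
\]
By Pascal's rule, $\Delta(z)=\sum_{u}c_u^z-p(z)$, where
\[
p(z)=\binom{z+k}{k-1}-\binom{z+a}{a-1}
\]
is a polynomial of degree $d\ge1$. We write $Ig(x)=\int_0^xg$, $(g*h)(x)=\int_0^xg(x-t)h(t)\,dt$ and
$(g\star H)(x)=\int_{[0,x]}g(x-t)\,dH(t)$. The distribution function of $X_{(i;n)}$ is $\Phi_i(F)$, where
\[
\Phi_i(t)=\sum_{l=i}^{n}\binom nl t^l(1-t)^{n-l},\qquad
\Phi_i'(t)=i\binom ni t^{i-1}(1-t)^{n-i}.
\]
With $F_u(x)=F(c_ux)$, identity \eqref{main} reads
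\begin{equation}\label{cdf}
\Phi_k(F)=\Phi_a(F)\star F_1\star\dots\star F_j .
\end{equation}
It is invariant under changes of scale, and by \eqref{renyi} every exponential distribution satisfies it.

Let $\Theta=x\,\frac{d}{dx}$ and
\[
\mathcal Lv(x)=\sum_{u=1}^{j}v(c_ux)-p(\Theta)v(x),
\qquad\text{so that}\qquad \mathcal Lx^z=\Delta(z)x^z .
\]
A function is called \emph{flat} if it is $O(x^N)$ as $x\to0+$ for every $N$. We use the norms and the
Mellin transform
\[
\|v\|_\sigma^2=\int_0^\infty|v(x)|^2x^{-2\sigma-1}\,dx,\qquad
\widetilde v(z)=\int_0^\infty v(x)x^{-z-1}\,dx .
\]
Suppose that $v\in C^d(0,\infty)$ vanishes for large $x$ and that $v,\Theta v,\dots,\Theta^dv$ are flat.
Then $\widetilde v$ is entire, the transforms of $\Theta^iv$ ($i\le d$) and $\mathcal Lv$ are
$z^i\widetilde v$ and $\Delta\widetilde v$, and by Plancherel's theorem the integral of
$|\widetilde v|^2$ over the line $\re z=\sigma$ equals $2\pi\|v\|_\sigma^2$.
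For any measurable $v$ we have $\|v(t\,\cdot)\|_\sigma=t^\sigma\|v\|_\sigma$, so Minkowski's
inequality gives Hardy's inequality
\begin{equation}\label{hardy}
\Big\|\int_0^{bx}|v|\Big\|_{\sigma+1}=\Big\|\int_0^b|v(tx)|\,dt\Big\|_\sigma
\le b^{\sigma+1}\|v\|_\sigma,\qquad b>0,\ \sigma\ge0 .
\end{equation}

The next lemma is a form of the division lemma of \citet{malgrange}.

\begin{lemma}\label{division}
Let $\mathcal V$ be a finite-dimensional normed space of entire functions. There is a constant $C$
such that $\|\psi\|\,|V(0)|\le C\max_{|\zeta|\le1/2}|\psi(\zeta)V(\zeta)|$ for all $\psi\in\mathcal V$
and all entire $V$.
\end{lemma}

\begin{proof}
Each $\psi$ of norm one has no zeros on some circle $|\zeta|=\varrho\le1/2$. On this circle, all
elements of $\mathcal V$ close enough to $\psi$ are bounded away from zero by a common constant. The
maximum principle for $V$ gives the inequality for these elements, and the unit sphere of
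$\mathcal V$ is compact.
\end{proof}

\subsection{Auxiliary results}\label{sub:aux}

We start with the real zeros of $\Delta$.

\begin{lemma}\label{zeros}
The function $\Delta$ has at most one zero in $(0,\infty)$. If $k<(n+j)/2$, it has no zero in
$[1,\infty)$. Among the $\binom{N+1}{3}$ triples with $n\le N$, only $O(N^2\log N)$ are resonant.
\end{lemma}

\begin{proof}
For $s\ge0$, $\Delta(s)$ has the sign of $R(s)-1$, where
\[
R(s)=\Big[\sum_{u=1}^jc_u^s+\binom{s+a}{a-1}\Big]\Big/\binom{s+k}{k-1}.
\]
Each of the $j+1$ summands of $R$ is a positive multiple of $b^s/\prod_{i\in J}(s+i)$, with $b\ge1$ and
a non-empty set $J$ of positive integers. It is therefore strictly log-convex. So $R$ is strictly
convex, and $R(0)=(j+a)/k=1$. Together with $\Delta(1)=j(n+j-2k)$, this proves the first two claims.

For a positive integer $r$, Jensen's inequality gives $\sum_uc_u^r\ge j\big(\frac{j+1}2\big)^r$, while
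$p(r)\le j\binom{r+k}{r}\le j\,e^r(1+k/r)^r$. Hence $\Delta(r)=0$ implies $(j+1)/2\le e(1+k/r)$, and
for $j\ge11$ this yields $r\le4ek/j$. Since $\Delta(r)$ is strictly increasing in $n$, each $(j,k,r)$
comes from at most one $n$. The number of resonant triples is thus at most
$10N^2+\sum_{j,k\le N}4ek/j$.
\end{proof}

The following lemma takes the place of analyticity. In the variable $-\log x$, the equation
$\mathcal Ly=0$ is a delay equation, and flat solutions are its so-called small solutions. For linear
autonomous equations these were treated by \citet{henry}. We need to allow a perturbation, and for
this we use weighted estimates in the manner of \citet{carleman}.

\begin{lemma}\label{uc}
Let $y\in C^d(0,\varepsilon)$, and suppose that $Y=\sum_{i=0}^d|\Theta^iy|$ is flat. If for some $K$
and all small $x>0$
\begin{equation}\label{ineq}
|\mathcal Ly(x)|\le K\Big(xY(x)+\int_0^xY+\int_0^{cx}|y|\Big),
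\end{equation}
then $y=0$ on some interval $(0,\varepsilon')$.
\end{lemma}

\begin{proof}
\emph{Step 1: a weighted estimate.}
The functions $\zeta\mapsto\Delta(z+\zeta)$, $z\in\mathbb C$, lie in the space $\mathcal V$ whose basis
consists of $1,\zeta,\dots,\zeta^d$ and those $c_u^\zeta$ for which $c_u>1$. The coordinate at
$\zeta^d$ is $-1/d!$. The coordinate at $1$ is $-p(z)$ or $1-p(z)$. If $c>1$, the coordinate at
$c^\zeta$ is $c^z$. So the norm of $\Delta(z+\cdot)$ is at least a fixed positive multiple of
$c^{\re z}+(1+|z|)^d$. By Lemma~\ref{division} and the sub-mean value inequality on discs of radius
$1/2$, every entire $V$ satisfies
\begin{equation}\label{pointwise}
\big(c^{\re z}+(1+|z|)^d\big)^2|V(z)|^2\le C\iint_{|\zeta|\le1}|(\Delta V)(z+\zeta)|^2\,dA(\zeta),
\end{equation}
where $dA$ is area measure and $C$ depends only on $(j,k,n)$.

Let $v\in C^d(0,\infty)$ vanish on $[1,\infty)$, and let $Z=\sum_{i=0}^d|\Theta^iv|$ be flat. Take
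$V=\widetilde v$ in \eqref{pointwise}, integrate over the line $\re z=\sigma$ and apply Plancherel's
theorem. Since $\mathcal Lv$ also vanishes on $[1,\infty)$, we obtain
\begin{equation}\label{carl}
E_\sigma:=c^\sigma\|v\|_\sigma+\|Z\|_\sigma\le C_0\sup_{|s-\sigma|\le1}\|\mathcal Lv\|_s
=C_0\|\mathcal Lv\|_{\sigma+1},
\end{equation}
with $C_0$ independent of $v$ and $\sigma$.

\emph{Step 2: absorbing the perturbation.}
Replacing $y(x)$ by $y(\delta x)$ replaces $K$ by $K\delta$ in \eqref{ineq}. We may therefore assume
that $y$ is defined on $(0,c]$, that \eqref{ineq} holds on $(0,1]$, and that $C_0K(2+c)\le1/2$.
Let $v=\chi y$, where $\chi$ is smooth, equal to $1$ on $(0,1/2]$ and equal to $0$ on $[3/4,\infty)$.
For $x<1/(2c)$, inequality \eqref{ineq} holds with $v,Z$ in place of $y,Y$. On $[1/(2c),1]$ the
function $\mathcal Lv$ is bounded. By \eqref{hardy}, for all $\sigma\ge0$,
\[
\|\mathcal Lv\|_{\sigma+1}\le K\big(2\|Z\|_\sigma+c^{\sigma+1}\|v\|_\sigma\big)+K'(2c)^\sigma
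\le K(2+c)E_\sigma+K'(2c)^\sigma,
\]
with $K'$ independent of $\sigma$. As $Z$ is flat, $E_\sigma$ is finite, and \eqref{carl} gives
$E_\sigma\le2C_0K'(2c)^\sigma$. In particular $\|v\|_\sigma\le2C_0K'\,2^\sigma$. Letting
$\sigma\to\infty$, we conclude that $v=0$ on $(0,1/2)$.
\end{proof}

We now show that \eqref{cdf} leads to \eqref{ineq}. Say that a distribution function $H$ with $H(0)=0$
is \emph{of type} $(b,\gamma)$, where $b\ge1$ is an integer and $\gamma>0$, if on some interval
$[0,\varepsilon]$ it has the density $\gamma\big(x^{b-1}/(b-1)!+I^b\kappa\big)$ with $\kappa$ bounded.
In that case every bounded measurable $g$ satisfies
\begin{equation}\label{type}
g\star H=\gamma\,\big(I^bg+\kappa*I^bg\big)\qquad\text{on }[0,\varepsilon].
\end{equation}
By Taylor's formula, $H$ is of this type if $H\in C^{b+1}[0,\varepsilon]$ and
$H(x)=\gamma x^b/b!+O(x^{b+1})$. The convolution of distributions of types $(b,\gamma)$ and
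$(b',\gamma')$, with kernels $\kappa_1$ and $\kappa_2$, is of type $(b+b',\gamma\gamma')$, with kernel
$\kappa_1+\kappa_2+\kappa_1*\kappa_2$.

Let $F,G\in\mathcal S$ be solutions of \eqref{cdf} with $F'(0)=G'(0)=1$, and let $h=F-G$.
Replacing $F$ by $G$ in \eqref{cdf} one factor at a time gives
\begin{equation}\label{diff}
A_kh=(A_ah)\star H_0+\sum_{u=1}^jh(c_u\,\cdot)\star H_u\qquad\text{on }[0,\infty),
\end{equation}
where $A_i=\int_0^1\Phi_i'(G+th)\,dt$ and
\[
H_0=F_1\star\dots\star F_j,\qquad
H_u=\Phi_a(G)\star G_1\star\dots\star G_{u-1}\star F_{u+1}\star\dots\star F_j .
\]
Put $P_i=n!/(n-i)!$. The functions $F_u$ and $G_u$ are of type $(1,c_u)$, and $\Phi_a(G)$ is of type
$(a,P_a)$. Since $c_1\cdots c_j=P_k/P_a$, it follows that $H_0$ is of type $(j,P_k/P_a)$ and $H_u$ is of
type $(d,P_k/c_u)$ for $u\ge1$.

\begin{lemma}\label{lin}
In this setting, $y=x^{-k}I^dh$ satisfies \eqref{ineq} for some $K$ and all small $x>0$.
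\end{lemma}

\begin{proof}
By induction on $i$,
\begin{equation}\label{comb}
\Theta^iy\ \text{ is a fixed linear combination of }\ x^{-l-1}I^lh,\ \ d-i\le l\le d,
\qquad\text{for }0\le i\le d.
\end{equation}
Let $Q(z)=(z+2)(z+3)\cdots(z+k)$. For every continuous $h$ we have
\begin{equation}\label{ident}
h=x\,Q(\Theta)y,\qquad
\frac{x^{k-1}h}{(k-1)!}-I^j\Big[\frac{x^{a-1}h}{(a-1)!}\Big]=x^kp(\Theta)y .
\end{equation}
Indeed, if $h=x^{z+1}$ with an integer $z\ge-1$, then $y=x^z/Q(z)$, and both formulas follow by
substitution. By \eqref{comb} and the Weierstrass approximation theorem they hold in general.

We have $A_i(x)=P_ix^{i-1}/(i-1)!+O(x^i)$ and $I^d[h(c_u\,\cdot)](x)=c_ux^ky(c_ux)$. By \eqref{type},
the terms of \eqref{diff} near the origin are therefore
\begin{align*}
A_kh&=P_k\frac{x^{k-1}h}{(k-1)!}+O\big(x^k|h|\big),\\
(A_ah)\star H_0&=P_k\,I^j\Big[\frac{x^{a-1}h}{(a-1)!}\Big]+O\Big(x^{k-1}\int_0^x|h|\Big),\\
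h(c_u\,\cdot)\star H_u&=P_k\,x^ky(c_ux)+O\Big(x^k\int_0^{cx}|y|\Big).
\end{align*}
Divide \eqref{diff} by $P_kx^k$ and use the second formula in \eqref{ident}. This gives
\[
|\mathcal Ly(x)|\le C\Big(|h(x)|+\frac1x\int_0^x|h|+\int_0^{cx}|y|\Big).
\]
The first formula in \eqref{ident} gives $|h(x)|\le CxY(x)$, and \eqref{ineq} follows.
\end{proof}

\subsection{Proof of the main statement}\label{sub:main}

\begin{proof}[Proof of Theorem \ref{thm1}]
The claims about the zeros of $\Delta$ are in Lemma~\ref{zeros}. Let $F,G\in\mathcal S$ be solutions
with $F'(0)=G'(0)$. In the resonant case assume also that $F^{(r+1)}(0)=G^{(r+1)}(0)$. We show that
$F=G$. The theorem follows, since the exponential distribution with rate $f(0)$ is a solution whose
density has $r$th derivative $(-1)^rf(0)^{r+1}$ at zero. After a change of scale, $F'(0)=G'(0)=1$.
Let $h$ and $y$ be as in Lemma~\ref{lin}.

\emph{The function $h$ is flat.} Otherwise $h(x)=\theta x^{s+1}+O(x^{s+2})$ for some integer $s\ge1$
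and some $\theta\ne0$. By \eqref{comb}, $\Theta^iy=\theta s^ix^s/Q(s)+O(x^{s+1})$ for $i\le d$. So
\[
\mathcal Ly=\theta\,\frac{\Delta(s)}{Q(s)}\,x^s+O(x^{s+1}),
\]
while the right-hand side of \eqref{ineq} is $O(x^{s+1})$. Hence $\Delta(s)=0$. Then the triple is
resonant and $s=r$, which contradicts $h^{(r+1)}(0)=0$.

\emph{The function $h$ vanishes near the origin.} By \eqref{comb}, $Y$ is flat. Lemmas \ref{uc} and
\ref{lin} show that $y$, and hence $h$, vanishes near the origin.

\emph{The function $h$ vanishes everywhere.} Suppose that $b=\sup\{x:h=0\text{ on }[0,x]\}>0$ is finite,
and put $g(t)=h(b+ct)$ for $t\ge0$.

If $c\ge2$, evaluate \eqref{diff} at $x=b/c+t$, with $t\ge0$ so small that $(c-1)x<b$. All terms
except the one with $u=j$ involve only values of $h$ on $[0,(c-1)x]$, so they vanish. What remains is
$(g\star H_j)(t)=0$ for all small $t$. By \eqref{type} and Gronwall's inequality, $I^dg=0$ near zero.
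Thus $g=0$ almost everywhere near zero.

If $c=1$, then $j=1$ and $k=n$, and $A_k(x)\ge nF(b/2)^{n-1}>0$ for $x\ge b$. Since $H_0$ and $H_1$
have bounded densities near zero, \eqref{diff} at $x=b+t$ gives $|g(t)|\le C\int_0^t|g|$ for small $t$.
Again $g=0$ near zero.

In both cases right-continuity shows that $h$ vanishes on some interval $[b,b+\eta)$, contrary to the
definition of $b$.
\end{proof}

\begin{remark}
The same proof applies to the identity $X_{(k-1;n-1)}+X_n/n\overset{d}{=}X_{(k;n)}$, studied in
$\mathcal F$ by \citet{mo}. Take $j=1$ and $c=c_1=n$, and define $\Phi_a$ and $P_a$ with sample size
$n-1$; the relation $c_1=P_k/P_a$ is preserved. Now $\Delta(z)=n^z-\binom{z+k-1}{k-1}$ and
$\Delta(1)=n-k$. So for $2\le k<n$ this identity also characterizes the exponential distribution in
$\mathcal S$.
\end{remark}

\section{Proof of Theorem \ref{thm2}}\label{sec:two}

In this section $j=1$ and $k<n$, so that
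\[
a=k-1,\qquad c=n-a\ge2,\qquad p(z)=\prod_{i=1}^a\Big(1+\frac zi\Big),\qquad\Delta(z)=c^z-p(z).
\]
For absolutely continuous $F$, equation \eqref{cdf} becomes
\begin{equation}\label{one}
\Phi_k(F)=\varphi*F(c\,\cdot),\qquad\text{where }\varphi=\Phi_a'(F)F'.
\end{equation}
A suitable zero of $\Delta$ gives a non-exponential series solution near the origin. We continue it by
means of the equation, as in the classical construction of \citet{poincare}. The main work is to show
that the continuation is a distribution function.

\subsection{Preliminaries}

We use one result from number theory. The case $b\ge4$ is due to \citet{erdos}.

\begin{lemma}[\citealp{gyory}]\label{gy}
If $b\ge2$, $N\ge2b$ and $l\ge3$ are integers, then $\binom Nb$ is not the $l$th power of an integer.
\end{lemma}

For a zero $\rho$ of $\Delta$ with $\re\rho\ge1$, put
\[
\Gamma=\{l+\nu_1\rho+\nu_2\bar\rho:\ l,\nu_1,\nu_2=0,1,2,\dots\},\qquad
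\Gamma^*=\big((\rho+\Gamma)\cup(\bar\rho+\Gamma)\big)\setminus\{\rho,\bar\rho\}.
\]
All points of $\Gamma^*$ have real part at least $\re\rho+1$. We call $\rho$ \emph{admissible} if
$\Delta$ has no zero in $\Gamma^*$.

The variable $x$ will range over the Riemann surface of the logarithm, and integrals from $0$ to $x$
are taken along the ray. Let $\beta=|\im\rho|/\re\rho$ and
\[
\br x=|x|e^{\beta|\arg x|},\qquad\mu(x)=\min(1,\br x),\qquad m(x)=\min(1,|x|).
\]
Then $|x^z|\le\br x^{\re z}$ for $z\in\Gamma$. For $0<R\le\infty$ define
\[
\Omega_R=\big\{x:\ \br x<\min\big(R,\ 1+(\arg x)^{-2}\big)\big\}.
\]
These sets are open and connected, and $t\Omega_R\subset\Omega_R$ for $0<t\le1$. We have
$\Omega_R=\{\br x<R\}$ for $R\le1$, and $\Omega_\infty\supset(0,\infty)$. At every point of
$\Omega_\infty$, either $\br x<2$ or $|\arg x|<1$. From this and from
$(1+\phi^{-2})(1-\cos\phi)\le3$ we get
\begin{equation}\label{geom}
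\br x\le C(1+|x|),\qquad\re x\ge|x|-3\qquad\text{on }\Omega_\infty .
\end{equation}
Moreover, for $0<b<b'\le1$ there is $\gamma\in(0,1/2]$, independent of $R$, such that
\begin{equation}\label{disc}
x\in b\,\Omega_R\ \Longrightarrow\
\text{the closed disc about $x$ of radius }\gamma|x|(1+|x|)^{-1/2}\text{ lies in }b'\Omega_R .
\end{equation}
To see this, note that $x\in b\,\Omega_R$ means $\br x<bR$ and $\br x^{1/2}\psi(\arg x)<b^{1/2}$, where
$\psi(\phi)=|\phi|(1+\phi^2)^{-1/2}$ is $1$-Lipschitz. Within the disc, the argument changes by at most
$2\gamma(1+|x|)^{-1/2}$, and $\br x$ grows by a factor of at most $(1+\gamma)e^{2\beta\gamma}$. By the
first inequality in \eqref{geom}, any small enough $\gamma$ will do.

\subsection{Auxiliary results}

\begin{lemma}\label{adm}
A positive integer zero of $\Delta$ is admissible. There are admissible zeros with arbitrarily large
real part.
\end{lemma}

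\begin{proof}
The first claim follows from Lemma~\ref{zeros}. The function $\Delta$ is entire of order one and is not
a polynomial times an exponential, so by Hadamard's theorem it has infinitely many zeros. Only finitely
many of them lie in a half-plane $\re z\le s$, because $c^z$ is bounded there. It remains to show that a
zero with $\re\rho>\max(1,a/\log c)$ is admissible.

Let $z=l+\nu_1\rho+\nu_2\bar\rho\in\Gamma^*$ with $\nu=\nu_1+\nu_2\ge1$. For $i=1,\dots,a$ we have
$|\bar\rho+i|=|\rho+i|\ge|\rho|$, and so
\[
\frac{|z+i|}{|\rho+i|}\le\nu+\frac l{|\rho|}\le\frac{\re z}{\re\rho}
\le\exp\Big(\frac{\re z-\re\rho}{\re\rho}\Big).
\]
Multiplying over $i$ gives $|p(z)|<|p(\rho)|\,c^{\re z-\re\rho}=|c^z|$.
\end{proof}

\begin{lemma}\label{local}
Let $\rho$ be admissible. There is $\lambda\in(0,1]$ such that for every $\delta>0$ one can find a
holomorphic function $f$ on $\Omega_\lambda$, real on $(0,\lambda)$, with the following properties.
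The function $F=If$ satisfies \eqref{one} for small $x>0$, we have $|f(x)-e^{-x}|\le\delta\br x$, and
\begin{equation}\label{asym}
f(x)=e^{-x}+\theta_0(x^\rho+x^{\bar\rho})+O\big(\br x^{\re\rho+1}\big),\qquad\theta_0\ne0 .
\end{equation}
If $\rho$ is an integer, then $f$ is a convergent power series.
\end{lemma}

\begin{proof}
Differentiate \eqref{one} and substitute $F'=\lambda g$. Write $Mg=x^{-1}Ig$ and
\[
\mathcal B(g_1,g_2)(x)=a\int_0^1t^{a-1}g_1(tx)\,g_2\big(c(1-t)x\big)\,dt .
\]
Since $k\binom nk=c\binom na$, division by $c\binom na\lambda^kx^a$ turns the equation into
\[
\Psi(\lambda,g):=(Mg)^a(1-\lambda xMg)^{c-1}g-\mathcal B\big((Mg)^{a-1}(1-\lambda xMg)^cg,\ g\big)=0 .
\]

Let $\omega(z)=c^{\re z}/p(\re z)$ for $z\in\Gamma$. Then $\inf\omega>0$, $\omega(z)\to\infty$ as
$\re z\to\infty$, and $\omega(z+z')\ge\omega(z)\omega(z')$. Consider series
$g=\sum_{z\in\Gamma}g_zx^z$ with $g_{\bar z}=\overline{g_z}$. Let $\mathcal W$ and $\mathcal W'$ be the
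real Banach spaces of such series with the norms $\sum|g_z|$ and $\sum|g_z|/\omega(z)$, respectively.
The space $\mathcal W$ is a Banach algebra, $M$ is bounded on it, and it embeds continuously in
$\mathcal W'$. Furthermore, $\mathcal B(x^z,x^{z'})$ is a multiple of $x^{z+z'}$, with a coefficient of
modulus at most
\[
a\,c^{\re z'}\int_0^1t^{a-1}(1-t)^{\re z'}dt=\omega(z')\le C\omega(z+z').
\]
So $\mathcal B:\mathcal W\times\mathcal W\to\mathcal W'$ is bounded, and
$\Psi:\mathbb R\times\mathcal W\to\mathcal W'$ is smooth. Its derivative in $g$ at $(\lambda,g)=(0,1)$
multiplies $x^z$ by
\begin{equation}\label{mult}
\Big(1+\frac a{z+1}\Big)-\Big(1+\frac{a-1}{z+1}\Big)\frac a{z+a}-\frac{c^z}{p(z)}
=1-\frac{c^z}{p(z)}=-\frac{\Delta(z)}{p(z)} .
\end{equation}
Let $\mathcal W_*$ and $\mathcal W_*'$ be the closed subspaces of series with exponents in $\Gamma^*$.
On $\Gamma$ we have $p(\re z)\le|p(z)|\le(1+\beta)^ap(\re z)$, and only finitely many points of $\Gamma$
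have real part below a given bound. By admissibility, the modulus of \eqref{mult} therefore lies between
two positive multiples of $\omega(z)$ on $\Gamma^*$. Thus the derivative is an isomorphism of
$\mathcal W_*$ onto $\mathcal W_*'$.

We have $\Psi(\lambda,e^{-\lambda x})=0$. For $\lambda>0$ this says that the exponential distribution is
a solution, and it extends to all real $\lambda$ because the coefficients are polynomials in $\lambda$.
For real $\theta$ and $y\in\mathcal W_*$, consider
\[
\Psi\big(\lambda,\ e^{-\lambda x}+\theta(x^\rho+x^{\bar\rho})+y\big).
\]
The terms that involve neither $\theta$ nor $y$ cancel. The others have exponents in
$\Gamma^*\cup\{\rho,\bar\rho\}$. The coefficients of $x^\rho$ and $x^{\bar\rho}$ come only from the
linearization \eqref{mult}, so they vanish. Hence this map takes values in $\mathcal W_*'$. By the
implicit function theorem it has a zero $y=y(\lambda,\theta)$ for $(\lambda,\theta)$ near $(0,0)$, which
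is continuous and, by local uniqueness, satisfies $y(\lambda,0)=0$. By absolute convergence, the resulting
$g$ solves $\Psi(\lambda,g)=0$ as a function on $(0,1/c)$.

Fix a small $\lambda>0$ and put $f(x)=g(x/\lambda)$, which corresponds to a change of scale in $F$.
On $\Omega_\lambda$,
\[
|f(x)-e^{-x}|\le\big(2|\theta|+\|y(\lambda,\theta)\|_{\mathcal W}\big)\br x/\lambda .
\]
Every sufficiently small $\theta\ne0$ gives a function $f$ as required.
\end{proof}

To be precise about \eqref{asym}: when $\rho$ is not real we choose the small $\lambda$ so that
$\lambda^{\rho}$ is real, which is possible for arbitrarily small $\lambda$. Then
$\theta_0=\theta\lambda^{-\rho}$.

The next lemma controls the hazard rate $1+w$ during the continuation.

\begin{lemma}\label{cont}
There are $\varepsilon_0\in(0,1/2]$ and $C_1$, depending only on $k,n,\beta$, with the following
property. Let $0<R<\infty$, and let $w$ be holomorphic on $\Omega_R$ with $|w|\le\varepsilon\mu$, where
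$\varepsilon\le\varepsilon_0$. Suppose that $F=1-e^{-x-Iw}$ satisfies \eqref{one} for small $x>0$.
Then $w$ extends holomorphically to $\Omega_{3R/2}$, and there
\begin{equation}\label{step}
|w(x)-w(x/c)|\le C_1\varepsilon\,\mu(x)(1+|x|)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
All constants in the estimates below are independent of $R$, $w$ and $\varepsilon$. We assume that
$(c+1)\varepsilon_0\le1/4$, and decrease $\varepsilon_0$ when needed. Write $W=Iw$, $S=1-F$,
$F_0=1-e^{-x}$ and $\Omega'=\frac78\Omega_R$.

\emph{Step 1: a Volterra equation for $S(cx)$.} Put
\[
\mathcal D=\prod_{i=c+1}^{n}\Big(1+\frac1i\frac d{dx}\Big),\qquad\kappa=\mathcal D\varphi,\qquad
U=\binom na\mathcal D[F^aS^c].
\]
The operator $\mathcal D$ has order $a$ and leading coefficient $c!/n!$. Near the origin, in a sector
about the positive axis, $\varphi(x)=a\binom nax^{a-1}+O(|x|^a)$. By Cauchy's estimates,
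$\varphi^{(i)}(0+)=0$ for $i<a-1$, $\varphi^{(a-1)}(0+)=n!/c!$, and $\varphi^{(a)}$ is bounded for small
$x>0$. Hence $\mathcal D(\varphi*g)=g+\kappa*g$ there for every continuous $g$. Apply this to
$\Phi_a(F)=\varphi*1$ and to \eqref{one}, and use $\Phi_a(F)-\Phi_k(F)=\binom naF^aS^c$. We find that for
small $x>0$ the function $T(x)=S(cx)$ satisfies the two equations
\begin{equation}\label{volt}
T+\kappa*T=U,\qquad(1-T)+\kappa*(1-T)=\mathcal D[\Phi_k(F)].
\end{equation}
By analytic continuation, $U+\mathcal D[\Phi_k(F)]=1+\kappa*1$ throughout $\Omega_R$, so these two
equations for $T$ are equivalent there. When $w=0$, the function $\varphi$ is a linear combination of
$e^{-(c+1)x},\dots,e^{-nx}$. In that case $\kappa=0$, $U=e^{-cx}$ and $\mathcal D[\Phi_k(F_0)]=1-e^{-cx}$.

\emph{Step 2: the kernel is small.} On $\Omega_R$ we have $|W|\le\varepsilon\mu|x|$. For $0\le t\le1$ let
$S_t=e^{-x-tW}$. By \eqref{geom}, $|S_t|\le e^3e^{-(1-\varepsilon)|x|}$ and $|1-S_t|\le Cm$.
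Integrating $\partial_tS_t=-WS_t$ over $t$, we get
\begin{equation}\label{basic}
\begin{gathered}
|F-F_0|\le C\varepsilon\mu m,\qquad|\Phi_k(F)-\Phi_k(F_0)|\le C\varepsilon\mu m^{a+1},\\
|\Phi_a(F)-\Phi_a(F_0)|\le C\varepsilon\mu|x|m^{a-1}e^{-(c+1)(1-\varepsilon)|x|}
\le C\varepsilon\mu m^ae^{-(c+1/2)|x|}.
\end{gathered}
\end{equation}
By \eqref{disc}, for $x\in\Omega'$ the disc $D_x$ about $x$ of radius $\gamma m(x)/2$ lies in $\Omega_R$.
On $D_x$ the functions $\mu$ and $m$ are comparable with their values at $x$. Cauchy's estimates for
derivatives of order at most $a+1$ give $|\kappa|\le C\varepsilon(\mu/m)e^{-(c+1/2)|x|}$ on $\Omega'$.
Therefore
\begin{equation}\label{kernel}
\int_0^x|\kappa(\xi)|\,e^{(c+1/4)|\xi|}\,|d\xi|\le C\varepsilon\mu(x),\qquad x\in\Omega'.
\end{equation}
Indeed, if $\br x<2$, then $\mu/m\le2e^{\beta|\arg x|}$ on the ray, and the integral is at most
$C\varepsilon\br x$. Otherwise $\mu(x)=1$, and $\mu/m\le e^\beta$ on the ray.

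\emph{Step 3: the right-hand side.} Let $x\in\Omega'$ and $\xi\in D_x$. Then
$|W(\xi)-W(x)|\le C\varepsilon\mu(x)$, and with \eqref{basic} this gives
\[
\Big|F(\xi)^a\,\frac{S(\xi)^c}{S(x)^c}-F_0(\xi)^ae^{-c(\xi-x)}\Big|\le C\varepsilon\mu(x)m(x)^a .
\]
Apply $\binom na\mathcal D$ in the variable $\xi$ and set $\xi=x$. The first term yields $U(x)/S(x)^c$,
and the second yields $1$. By Cauchy's estimates, $U=S^c(1+q)$ with $|q|\le C\varepsilon\mu$ on $\Omega'$.

\emph{Step 4: solving \eqref{volt} on $\Omega'$.} With $T=S^c(1+\tau)$, the first equation in
\eqref{volt} reads $\tau+\mathcal K(1+\tau)=q$, where
\[
\mathcal Kg(x)=\int_0^x\kappa(\xi)\,\frac{S(x-\xi)^c}{S(x)^c}\,g(x-\xi)\,d\xi .
\]
The quotient is at most $e^{c(1+\varepsilon)|\xi|}\le e^{(c+1/4)|\xi|}$ in modulus. By \eqref{kernel},
$\mathcal K$ acts on the bounded holomorphic functions on $\Omega'$, and
$|\mathcal Kg|\le C\varepsilon\mu\sup|g|$. For small $\varepsilon_0$, the Neumann series gives a
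holomorphic solution with $|\tau|\le C\varepsilon\mu\le1/2$.

For $|x|\le1$ we need a better bound, and we use the second equation in \eqref{volt}. By \eqref{basic}
and Cauchy's estimates, its right-hand side is $1-e^{-cx}+O(\varepsilon\mu|x|)$. Taking suprema along the
ray and using \eqref{kernel}, we get first $1-T=O(|x|)$ and then $\kappa*(1-T)=O(\varepsilon\mu|x|)$.
So $T=e^{-cx}+O(\varepsilon\mu|x|)$, and the same is true of $S^c$. Altogether,
\[
|\tau|\le C\varepsilon\mu m\qquad\text{on }\Omega'.
\]

\emph{Step 5: the extension.} Let $\ell=\log(1+\tau)$. Cauchy's estimate on the discs in \eqref{disc},
with $b=3/4$ and $b'=7/8$, gives
\[
|\ell'(x)|\le C\varepsilon\mu(x)\,\frac{m(x)(1+|x|)^{1/2}}{|x|}\le C\varepsilon\mu(x)(1+|x|)^{-1/2}
\qquad\text{on }\tfrac34\Omega_R .
\]
If $x\in\Omega_{3R/2}\subset\frac32\Omega_R$, then $x/c\in\frac34\Omega_R$. So the function
$w(x/c)-c^{-1}\ell'(x/c)$ is holomorphic on $\Omega_{3R/2}$. For small $x>0$, uniqueness for the Volterra
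equation gives $T(x)=S(cx)$, that is, $\ell(x)=cW(x)-W(cx)$. Hence this function coincides with $w$ for
small $x>0$, and so on all of $\Omega_R$. It is the required extension, and it satisfies \eqref{step}.
\end{proof}

\subsection{Proof of the main statement}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\rho$ be admissible, and take $\lambda$, $f$ and $F$ from Lemma~\ref{local}. For small $\delta$, the
function $w=f/(1-F)-1$ is holomorphic on $\Omega_\lambda$, it satisfies $|w|\le C\delta\mu$ there, and
$F=1-e^{-x-Iw}$.

Let $R_l=(3/2)^l\lambda$. Suppose that $w$ has been extended to $\Omega_{R_l}$, with $|w|\le\eta_l\mu$ and
$\eta_l\le\varepsilon_0$. Lemma~\ref{cont} extends it to $\Omega_{R_{l+1}}$. At a point
$x\in\Omega_{R_{l+1}}\setminus\Omega_{R_l}$ we have $x/c\in\Omega_{R_l}$ and $R_l\le\br x\le C(1+|x|)$.
By \eqref{step}, we may take
\[
\eta_{l+1}=\big(1+C_2R_l^{-1/2}\big)\eta_l ,
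\]
with $C_2$ independent of $l$ and $\delta$. The product $\prod_l(1+C_2R_l^{-1/2})$ converges and does not
depend on $\delta$. So for small enough $\delta$ all $\eta_l$ are at most $\varepsilon_0$, and $w$ extends
to $\Omega_\infty$ with $|w|\le1/2$.

The extension is real on $(0,\infty)$, since it is real on $(0,\lambda)$. Thus $F=1-e^{-x-Iw}$ is a
distribution function with hazard rate in $[1/2,3/2]$. Its density is positive, and real analytic on
$(0,\infty)$. Both sides of \eqref{one} are holomorphic on $c^{-1}\Omega_\infty$ and agree for small
$x>0$, so they agree for all $x>0$. Hence $F$ satisfies \eqref{main}. By \eqref{asym}, $f(0)=1$ and
$f\not\equiv e^{-x}$, so $F$ is not exponential.

(i) By Lemma~\ref{adm} we can choose $\re\rho>N$. By \eqref{asym} and Cauchy's estimates in the sector
$|\arg x|<1$, the derivatives of $f(x)-e^{-x}$ of order at most $N$ tend to zero as $x\to0+$. So
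$f\in C^N[0,\infty)$.

(ii) Resonance means that $c^r=\binom{r+a}{a}$ for a positive integer $r$. The cases $r=1$ and $r=2$ are
the two conditions in \eqref{exceptions}. For $r\ge3$ there is no solution: if $a=1$, then
$c^r\ge2^r>r+1$, and if $a\ge2$, Lemma~\ref{gy} applies with $b=\min(a,r)$ and $N=r+a$.

In a resonant case take $\rho=r$. Then $F$ is holomorphic in a disc about the origin. If it is
holomorphic for $|x|<R$, then so are $\kappa$ and $U$. The Neumann series of the Volterra equation
\eqref{volt} then converges locally uniformly in that disc. Its sum $T$ equals $1-F(cx)$ near the origin,
so $F$ extends holomorphically to $|x|<cR$. Therefore the Maclaurin series of $F$ converges everywhere.
By the identity theorem its sum is the distribution function constructed above on all of $(0,\infty)$.
Thus $F\in\mathcal F$.
\end{proof}

\section{Conclusion and outlook}\label{sec:end}

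A test of exponentiality can be built on \eqref{main} by estimating a distance between the distributions
of its two sides, as proposed in \citet{admo}. The usual consistency argument requires this distance to be
positive at the alternative. For non-resonant triples, Theorem~\ref{thm1} guarantees positivity at every
non-exponential member of $\mathcal S$. This includes the uniform, Lomax, half-Cauchy and piecewise
exponential distributions, and any alternative that differs from an exponential distribution only away
from the origin.

Theorem~\ref{thm2} shows the limits of such tests when $j=1$ and $k<n$. There are always alternatives, with
as many derivatives as one wishes, at which the distance is zero. For the pairs \eqref{exceptions}, which
include the median of every sample of odd size $n\ge3$, there are even such alternatives with entire
densities.

Two questions about $j\ge2$ and $k<n$ are not answered here: whether some finite order of smoothness can
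be sufficient, and whether the free parameter in Theorem~\ref{thm1}(ii) ever produces a non-exponential
distribution. The argument of Lemma~\ref{cont} does not carry over. For $j\ge2$ the continuation is driven
by the summand $X_{0j}/c_j$, whereas the tail of the sum is governed by $X_{01}/c_1$.

\begin{thebibliography}{99}

\bibitem[Ahsanullah and Rahman(1972)]{ar}
M. Ahsanullah and M. Rahman. A characterization of the exponential distribution.
\emph{J. Appl. Probab.} 9 (1972), 457--461.

\bibitem[Aleksi\'c et~al.(2026)]{admo}
D. G. Aleksi\'c, D. D\v zami\'c, B. Milo\v sevi\'c and M. Obradovi\'c. Extending an order-statistic
characterization of the exponential distribution. arXiv:2607.13302, 2026.

\bibitem[Arnold and Villase\~nor(2013)]{av}
B. C. Arnold and J. A. Villase\~nor. Exponential characterizations motivated by the structure of order
statistics in samples of size two. \emph{Statist. Probab. Lett.} 83 (2013), 596--601.

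\bibitem[Carleman(1939)]{carleman}
T. Carleman. Sur un probl\`eme d'unicit\'e pour les syst\`emes d'\'equations aux d\'eriv\'ees partielles
\`a deux variables ind\'ependantes. \emph{Ark. Mat. Astr. Fys.} 26B (1939), no.~17.

\bibitem[Erd\H os(1951)]{erdos}
P. Erd\H os. On a Diophantine equation. \emph{J. London Math. Soc.} 26 (1951), 176--178.

\bibitem[Gy\H ory(1997)]{gyory}
K. Gy\H ory. On the diophantine equation $\binom nk=x^l$. \emph{Acta Arith.} 80 (1997), 289--295.

\bibitem[Henry(1970)]{henry}
D. Henry. Small solutions of linear autonomous functional differential equations.
\emph{J. Differential Equations} 8 (1970), 494--501.

\bibitem[Huang(1974)]{huang}
J. S. Huang. On a theorem of Ahsanullah and Rahman. \emph{J. Appl. Probab.} 11 (1974), 216--218.

\bibitem[Malgrange(1956)]{malgrange}
B. Malgrange. Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des
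\'equations de convolution. \emph{Ann. Inst. Fourier} 6 (1956), 271--355.

\bibitem[Milo\v sevi\'c and Obradovi\'c(2016)]{mo}
B. Milo\v sevi\'c and M. Obradovi\'c. Some characterizations of the exponential distribution based on
order statistics. \emph{Appl. Anal. Discrete Math.} 10 (2016), 394--407. arXiv:1412.5019.

\bibitem[Poincar\'e(1890)]{poincare}
H. Poincar\'e. Sur une classe nouvelle de transcendantes uniformes.
\emph{J. Math. Pures Appl.} (4) 6 (1890), 313--365.

\bibitem[R\'enyi(1953)]{renyi}
A. R\'enyi. On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4 (1953), 191--231.

\bibitem[Yanev and Chakraborty(2016)]{yc}
G. P. Yanev and S. Chakraborty. A characterization of exponential distribution and the Sukhatme--R\'enyi
decomposition of exponential maxima. \emph{Statist. Probab. Lett.} 110 (2016), 94--102.

\end{thebibliography}

\end{document}
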